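# Certification of Variable Selection Stability via Complementary Half-Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The kappa criterion of Sun, Wang and Fang tunes a variable selection method by checking whether it picks the same variables on two complementary halves of the sample. Since all splits recycle one data set, their average need not approach the true stability. This article asks whether an unstable method can look stable on nearly every split. It can, and the assumptions of the original consistency theorem do not prevent it. We prove that this happens with appreciable probability only if the selection can hinge on a single observation. Without such pivotal observations, an unstable method shows an instability below $\alpha$ with probability at most $\alpha^{1-o(1)}$, and the true instability is at most about the square root of the observed one. The bound is non-asymptotic and holds for every method, distribution and dimension. Both exponents are sharp. A corrected consistency theorem and a dimension-free Gaussian inequality follow.

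## 1. Introduction

A selected set of variables is more credible if it would reappear in a second study. When only one sample exists, it is common to imitate the second study by cutting the sample in two. Complementary halves underlie the analysis of stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). Sun, Wang and Fang (2013) turned the agreement between the halves into a tuning criterion for an arbitrary variable selection method.

That criterion needs two implications. A stable method should look stable, which follows from Markov's inequality. An unstable method should look unstable, which is much less clear. The average over all splits is a U-statistic whose order is the whole sample size, so no law of large numbers applies. Moreover, the two halves are antithetic given the data: whatever one half gains, the other loses. A method could conceivably exploit this and agree with itself on every split.

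Existing results do not settle the matter. Sun, Wang and Fang (2013) replace the split average by its expectation, and the heuristic proof of Fang, Wang and Sun (2013) relies on different splits being asymptotically uncorrelated. Concentration bounds in the style of Hoeffding (1963) need subsamples much smaller than the sample, as Sun and Melikechi (2026) point out for their own guarantees. Kim and Barber (2021) and Luo and Barber (2024) show that assumption-free tests of a related kind of stability have little power unless the data far exceed the training size. In theoretical computer science, the second moment of a paired split average is the swap form of Bhangale et al. (2024). Their inverse theorem concerns finite alphabets and gives no lower-tail bound.

This article identifies the obstruction and bounds the probability of false stability in terms of it. The closest earlier results are reverse hypercontractivity (Borell, 1982; Mossel, Oleszkiewicz and Sen, 2013) and the "it ain't over till it's over" theorem (Mossel, O'Donnell and Oleszkiewicz, 2010; Eldan, Wigderson and Wu, 2022). In our language, results of that type say that a rule keeps fluctuating from one subsample to another. That is not enough, because the two halves of each split may fluctuate together. The main work here is to rule this out.

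Section 2 recalls the kappa criterion. Section 3 gives two methods that deceive it and defines pivotality. Section 4 states the results, and Section 5 discusses their limits. The proofs of the theorems are in the Appendix.

## 2. The Kappa Selection Criterion

Let $Z^k=(Z_1,\ldots,Z_k)$ denote an i.i.d. sample from an arbitrary distribution on a measurable space $\mathcal Z$. A variable selection method maps a sample and a tuning parameter $\lambda$ to an active set $\Psi(Z^k;\lambda)\subset\{1,\ldots,p\}$. We assume only that it is measurable, deterministic and symmetric in the observations.

For sets with relative sizes $a_j=|\mathcal A_j|/p$, Cohen's kappa is given by
$$
1-\kappa(\mathcal A_1,\mathcal A_2)=\frac{|\mathcal A_1\triangle\mathcal A_2|/p}{a_1(1-a_2)+a_2(1-a_1)}\in[0,2].
$$
Call the empty set and the full set *trivial*. We keep the convention of Sun, Wang and Fang (2013) that $\kappa(\mathcal A,\mathcal A)=-1$ for trivial $\mathcal A$. Thus $\kappa\le0$ whenever one argument is trivial.

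Put $m=\lfloor n/2\rfloor$. The *stability* $s=s(\lambda)$ is the expected kappa between the active sets of two independent samples of size $m$. Its estimate $\hat s=\hat s(\lambda)$ averages kappa over $B$ independent, uniformly drawn pairs of disjoint subsamples of size $m$ from $Z^n$. Given a grid $\Lambda_n$, the criterion selects
$$
\hat\lambda=\min\Big\{\lambda\in\Lambda_n:\ \hat s(\lambda)\ge(1-\alpha_n)\max_{\lambda'\in\Lambda_n}\hat s(\lambda')\Big\}.
$$

Theorem 1 of Sun, Wang and Fang (2013) asserts that $\hat\lambda$ recovers the true set $\mathcal A_T$ for fixed $p$, if $\alpha_n\to0$ slowly enough and $B\to\infty$. It makes two assumptions, which involve a critical rate $r_n$.

1. The method is consistent for $\lambda_n$ in a range just above $r_n$, which contains a sequence $\lambda_n^*$. It selects $\mathcal A_T$ simultaneously for all $\lambda\in[\lambda_0r_n,\lambda_n^*]$, with a limiting probability that tends to one as $\lambda_0\to\infty$.
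2. Simultaneously for $\lambda\le\lambda_0r_n$, each informative variable is selected with probability tending to one, and each noise variable with probability at least $c_1(\lambda_0)>0$, where $c_1(\lambda_0)\to1$ as $\lambda_0\to0$. Some noise variable is omitted simultaneously for $\lambda\ge\lambda_0r_n$ with probability at least $c_2(\lambda_0)>0$.

Their proof applies a strong law as $B\to\infty$. The limit, however, is the conditional expectation given $Z^n$, which remains random.

## 3. False Stability

This section shows that the remaining randomness can be fatal, and then isolates its cause.

### 3.1 Two Deceptive Methods

Let $p=3$, $\mathcal A_T=\{1\}$ and $n=2m$. Suppose that each observation contains a variable $U_i$ that is uniform on $(0,1)$.

*Example 1 (parity).* Select $\{1,2\}$ if an even number of the $U_i$ exceed $1/2$, and $\{1\}$ otherwise. Then $s=7/10$. With probability $1/2$ the count in the whole sample is even, and then the halves agree on every split.

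*Example 2 (an extreme value).* On a sample of size $k$, put $e_k=k\min_iU_i$. Select variable 1 always, variable 2 if $e_k>\sqrt k\lambda$, and variable 3 if $1/e_k>\sqrt k\lambda$. Since $e_k$ is asymptotically standard exponential, both assumptions of Section 2 hold with $r_n=n^{-1/2}$.

Let $\Lambda_n$ contain the powers of two in $[1/n,1]$. For large $n$, one of them satisfies $1/2\le\sqrt m\lambda<2$. On the event $e_n>4$, every half has $e_m>2$ and selects $\{1,2\}$ at this $\lambda$, so $\hat s(\lambda)=1$. Hence $\sqrt n\hat\lambda<2\sqrt2<e_n$, and the final model contains variable 2. The error probability is at least $e^{-4}-o(1)$, whatever $\alpha_n$ and $B$ are.

Example 2 is a penalized regression only in a degenerate sense, with data-dependent weights $0$ and $\infty$, and it says nothing against the lasso. But the published proof uses the method only through the two assumptions, so an additional hypothesis is needed.

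### 3.2 Pivotal Observations

In both examples, changing one well-chosen observation can change the selection. For a sample $Z$, let $Z^{(i)}$ be obtained by replacing $Z_i$ with $Z_i'$, where $Z'$ is an independent copy of $Z$.

**Definition 1** *With $Z=Z^m$, $\mathcal A=\Psi(Z;\lambda)$ and $\mathcal A^{(i)}=\Psi(Z^{(i)};\lambda)$, the pivotality of $\Psi(\cdot;\lambda)$ is*
$$
\pi=\pi(\lambda)=E\max_{i\le m}\ \{1-\kappa(\mathcal A,\mathcal A^{(i)})\}\,1\{\mathcal A\ne\mathcal A^{(i)}\}.
$$

The maximum must be inside the expectation. Placing it outside gives the usual kind of algorithmic stability (Bousquet and Elisseeff, 2002), which Example 2 enjoys at rate $1/m$.

Small pivotality is a mild requirement. Consider the lasso with fixed $p$, covariates with a finite positive definite second moment matrix, independent normal errors, and $\sqrt m\lambda\to\lambda_0\in(0,\infty)$. As in Knight and Fu (2000), with probability tending to one the active set is determined by a convex problem with inputs $(X^TX/m,\ X^T\epsilon/\sqrt m,\ \sqrt m\lambda)$. In the limit, its optimality conditions are strict unless the Gaussian second input lies on one of finitely many hyperplanes. The active set is therefore locally constant at almost every limit point. The $m$ replacements move the inputs by $o_p(1)$ uniformly, so $\pi\to0$.

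## 4. Guarantees against False Stability

This section shows that pivotal observations are the only obstruction.

### 4.1 Bound for the Kappa Coefficient

**Theorem 1** *Let $0<\theta<1$ and $q>2/(1-\theta)$. There is a constant $C$, depending only on $\theta$ and $q$, such that*
$$
P(\hat s\ge1-\alpha)\le C\left(\frac{\alpha+B^{-1}+\pi^{1/6}}{(1-s)^q}\right)^{\theta}\tag{1}
$$
*for all $n\ge2$, $p$, $B$, $\lambda$ and $\alpha\ge0$, every distribution, and every method with $s<1$.*

Theorem 1 has two useful extremes. Taking $\theta$ near one shows that the observed instability $1-\hat s$ is nearly a p-value, on the scale of exponents, for the hypothesis that the method is unstable. Taking $\theta$ near zero gives a square-root law. For every $q>2$ and $\delta>0$, with probability at least $1-\delta$,
$$
1-s\le C_{q,\delta}\,\big(1-\hat s+B^{-1}+\pi^{1/6}\big)^{1/q}.
$$

**Theorem 2** *Inequality (1) is false for every $C$ if $\theta\ge1$, or if $0<\theta<1$ and $q<2/(1-\theta)$. It remains false if $B^{-1}+\pi^{1/6}$ is replaced by any quantity that vanishes as $B\to\infty$ and $\pi\to0$.*

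The method that proves Theorem 2 is a one-sided z-test. Thus, among methods without pivotal observations, none is more deceptive on the scale of exponents than this elementary one. Section 3.1 shows that the term in $\pi$ cannot be deleted.

### 4.2 Bound for General Outputs

Theorem 1 is deduced from a statement about arbitrary algorithms. For a measurable function $f$ of $k$ observations with values in a metric space $(\mathcal Y,\rho)$, write
$$
\pi(f)=E\max_{i\le k}\rho\big(f(Z),f(Z^{(i)})\big).
$$
Metrics are assumed jointly measurable, and real values carry the usual distance.

**Theorem 3** *Let $f:\mathcal Z^m\to\mathcal Y$ be symmetric, and let $\rho\le1$. For a sample of size $2m$, let $D$ be the average of $\rho(f(Z_S),f(Z_{S^c}))$ over all index sets $S$ of size $m$, and suppose $v=ED>0$. For $\theta$ and $q$ as in Theorem 1,*
$$
P(D\le\alpha)\le C\left(\frac{\alpha+\pi(f)^{1/6}}{v^q}\right)^\theta,
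$$
*where $C$ depends only on $\theta$ and $q$.*

Theorem 3 covers clusterings, rankings and graphs as well as active sets. In the Gaussian limit, pivotality disappears and no regularity at all is required.

**Corollary 1** *Let $a,b>1$ satisfy $(1-1/a)(1-1/b)>1/2$. There is $c>0$, depending only on $a$ and $b$, with the following property. If $X,Y$ are independent standard normal vectors in $\mathbb R^d$ and $V=(X+Y)/\sqrt2$, then for all Borel sets $A$ and $F$,*
$$
P(X\in A,\ Y\notin A,\ V\in F)\ge c\,\{P(X\in A)P(Y\notin A)\}^a\,P(V\in F)^b.
$$

These are the exponents of Borell's (1982) inequality for the pair $(X,V)$, apart from the boundary case. The third condition $Y\notin A$ therefore costs nothing in the exponent of $P(V\in F)$. It cannot be replaced by $Y\in A'$ for an arbitrary set $A'$, as half-lines show.

### 4.3 Selection Consistency

Let $p=p_n$ be arbitrary and $\mathcal A_T$ nontrivial. Let $\Lambda_n$ be a finite grid that contains $\lambda_n^*$ and whose consecutive ratios are bounded away from one. We use three conditions.

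*Condition A:* $\epsilon_n=P\{\Psi(Z^m;\lambda_n^*)\ne\mathcal A_T\}\to0$, and
$$
\lim_{L\to\infty}\liminf_nP\{\Psi(Z^n;\lambda)=\mathcal A_T\text{ for all }\lambda\in\Lambda_n\cap[Lr_n,\lambda_n^*]\}=1 .
$$

*Condition B:* $\limsup_n s(\lambda_n)<1$ whenever $\lambda_n\asymp r_n$, and
$$
\lim_{L\to\infty}\liminf_nP\{\Psi(Z^m;\lambda)\text{ is full for all }\lambda\in\Lambda_n\cap(0,r_n/L]\}=1 .
$$

*Condition C:* $\pi(\lambda_n)\to0$ whenever $\lambda_n\asymp r_n$.

For fixed $p$, Conditions A and B follow from the assumptions of Section 2, read at both sample sizes $m$ and $n$ as in the original proof. Condition C is the missing hypothesis.

**Corollary 2** *Under Conditions A–C, if $\alpha_n\to0$, $\epsilon_n/\alpha_n\to0$ and $B=B_n\to\infty$, then $P\{\Psi(Z^n;\hat\lambda)=\mathcal A_T\}\to1$.*

The number of splits may grow arbitrarily slowly. The original theorem for diverging dimension requires $\alpha_n=o(1/p_n)$. No such restriction appears here, because Condition B measures instability on the kappa scale and Theorem 1 is free of $p$.

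## 5. Discussion

Agreement between complementary halves certifies stability, even though it does not estimate it consistently, provided that no single observation is decisive. Several limits should be stated. The constants are not suitable for numerical calibration. The power $1/6$ of the pivotality is not optimized, and the boundary case $q=2/(1-\theta)$ is left open. Theorem 1 concerns a fixed $\lambda$, which is why Corollary 2 uses a geometric grid. Finally, small pivotality is a hypothesis, and we do not claim that it can be tested without assumptions.

## Appendix

Throughout, $C$ denotes constants that depend only on the fixed exponents and ratios. Conditional expectations are defined by integrating out the remaining observations, so triangle inequalities hold pointwise.

The first lemma is a reverse hypercontractive inequality for subsampling, valid on any sample space. Letting an exponent move along a martingale goes back to Neveu (1976). Revealing coordinates one at a time under an entropy bound is also the approach of Eldan, Wigderson and Wu (2022).

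**Lemma 1** *Let $a,b>1$, $0<\gamma<(1-1/a)(1-1/b)$ and $1\le k\le\gamma N$. Let $\phi=\phi(Z_1,\ldots,Z_k)$ and $g=g(Z_1,\ldots,Z_N)$ take values in $[0,1]$, with $g$ symmetric. Then*
$$
(E\phi)^a(Eg)^b\le E(\phi g)+C\{\pi(\phi)+1/N\},
$$
*where $C$ depends only on $a$, $b$ and $\gamma$.*

**Proof of Lemma 1:** Choose $\sigma>1$ with $(1-\gamma)^\sigma=(a+b-1)/(ab)$, and define $b(u)$ on $[0,\gamma]$ by
$$
\frac{b(u)}{a-1+b(u)}=\frac{b}{a-1+b}(1-u)^\sigma .
$$
It decreases from $b$ to $1$, and $-b'(u)=K(b(u))/(1-u)$, where $K(c)=\sigma c\{1+c/(a-1)\}$. Hence $b_i=b(i/N)$ satisfies
$$
K(b_i)/(N-i+1)\le b_{i-1}-b_i\le C/N .\tag{2}
$$

Put $H(y)=y\log y-y+1$. Choose $y_0\in(0,1)$ with $y_0^{-1-b/(a-1)}=\sigma$, and set $\delta=H(y_0)/a<1$. We claim that for $x,y\ge0$ and $1\le c\le b$,
$$
x^ay^c\ge1+a(x-1)+c(y-1)-K(c)H(y)-a(x-1)1\{x>1+\delta\}.\tag{3}
$$
For $y\ge y_0$, put $\omega=c/(a-1)$. The weighted arithmetic-geometric mean inequality gives $x^ay^c\ge ax-(a-1)y^{-\omega}$. Comparing second derivatives on $[y_0,\infty)$ gives $y^{-\omega}\le1-\omega(y-1)+\sigma\omega(1+\omega)H(y)$. Together these yield (3). For $y<y_0$, convexity gives
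$$
x^ay^c\ge y^c\{1+a(x-1)\}\ge1+c(y-1)+a(x-1)-a(x-1)_+,
$$
and (3) follows because $a\delta=H(y_0)\le K(c)H(y)$.

Let $\mathcal F_i=\sigma(Z_1,\ldots,Z_i)$, $A_i=E(\phi\mid\mathcal F_i)$, $G_i=E(g\mid\mathcal F_i)$ and $\Delta_i=A_i-A_{i-1}$. Condition on $\mathcal F_{i-1}$ and suppose that $A_{i-1}G_{i-1}>0$. The density $g/G_{i-1}$ on the last $N-i+1$ observations has relative entropy at most $\log(1/G_{i-1})$. By symmetry, all its marginals equal that of $Z_i$, whose density is $G_i/G_{i-1}$. Relative entropy with respect to a product measure is superadditive (as used by Csiszár, 1984), so
$$
E\{H(G_i/G_{i-1})\mid\mathcal F_{i-1}\}\le\frac{\log(1/G_{i-1})}{N-i+1}.
$$
Apply (3) with $x=A_i/A_{i-1}$, $y=G_i/G_{i-1}$ and $c=b_i$. With $t=(b_{i-1}-b_i)\log(1/G_{i-1})$, inequality (2) gives
$$
E(A_i^aG_i^{b_i}\mid\mathcal F_{i-1})\ge A_{i-1}^aG_{i-1}^{b_i}(1-t)-aA_{i-1}^{a-1}E\big(\Delta_i1\{\Delta_i>\delta A_{i-1}\}\mid\mathcal F_{i-1}\big).
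$$
Since $1-t\ge e^{-t}-t^2/2$ and $G\log^2G$ is bounded on $(0,1]$, the first term on the right is at least $A_{i-1}^aG_{i-1}^{b_{i-1}}-C/N^2$. The resulting inequality is trivial if $A_{i-1}G_{i-1}=0$. Summing over $i\le k$ and using $E(A_k^aG_k^{b_k})\le E(\phi g)$, we get
$$
(E\phi)^a(Eg)^b\le E(\phi g)+\frac CN+aE\sum_{i\le k}A_{i-1}^{a-1}\Delta_i1\{\Delta_i>\delta A_{i-1}\}.\tag{4}
$$

It remains to bound the large jumps. Put $\Pi=\max_j|\phi(Z)-\phi(Z^{(j)})|$. Since $A_{i-1}=E\{\phi(Z^{(i)})\mid\mathcal F_i\}$, we have $|\Delta_i|\le E(\Pi\mid\mathcal F_i)$. Fix $\ell\in\{1,1/2,1/4,\ldots\}$. Call $i$ *big* if $\ell/2<A_{i-1}\le\ell$ and $\Delta_i>\delta A_{i-1}$, and let $\tau$ be the first big index. Then
$$
E(\Delta_\tau;\tau\le k)\le\pi(\phi),\qquad \ell P(\tau\le k)\le2\pi(\phi)/\delta .
$$
For the concave function $\psi(u)=\ell u/(\ell+u)\in[0,\ell]$,
$$
\psi(A_{i-1})+\psi'(A_{i-1})\Delta_i-\psi(A_i)=\frac{\ell^2\Delta_i^2}{(\ell+A_{i-1})^2(\ell+A_i)}\ge0 .
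$$
At a big index this is at least $\delta\Delta_i/16$. Its sum over $i>\tau$ has conditional expectation at most $\ell$ given $\mathcal F_\tau$. Therefore
$$
E\sum_{i\text{ big}}\Delta_i\le(1+32/\delta^2)\pi(\phi).
$$
Multiplying by $\ell^{a-1}$ and summing over $\ell$ bounds the last term of (4) by $C\pi(\phi)$. ∎

The second lemma is the core of the argument. Replace the observations one at a time. If the output moves far in small steps, it passes many separated points, and it is about as likely to return to each of them as to its starting point. There is not enough time for all these returns unless each is unlikely. The motivating model is Kneser's (1956) theorem that sumsets grow in connected compact abelian groups, although no group is available here.

Let $\varrho\le1$ be a pseudo-metric on $\mathcal Z^M$ that is unchanged when the coordinates of either argument are permuted. For independent samples $\xi,\xi'$ of size $M$, define
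$$
x^t=(\xi_1',\ldots,\xi_t',\xi_{t+1},\ldots,\xi_M),\qquad \mathcal F_t=\sigma(\xi_i,\xi_i':i\le t),
$$
$$
R(u,t)=\varrho(x^u,x^t),\qquad d_t=E\{R(0,t)\mid\mathcal F_t\},\qquad \pi_\varrho=E\max_i\varrho(\xi,\xi^{(i)}).
$$

**Lemma 2** *Let $0<\varepsilon<1/8$, $\gamma=\varepsilon^2/2$ and $1\le T\le\gamma M/2$. Suppose that $0<\zeta\le\zeta_0(\varepsilon)$, that $\pi_\varrho+1/M\le\zeta^5$, and that $P(d_T\ge y)\ge\mu$ for some $y,\mu>0$. Then*
$$
\frac1T\sum_{t=1}^TP(d_t\le\zeta)\le\frac{96\,\zeta^{1-5\varepsilon}}{\mu^2y}.
$$

**Proof of Lemma 2:** Put $\ell=4\zeta/\mu$ and $h=\ell\zeta^{-5\varepsilon}\ge4\zeta$. The claimed bound equals $24h/(\mu y)$, so we may assume $h\le1$.

Define stopping times by $\tau_0=0$ and
$$
\tau_k=\min\big\{t\in(\tau_{k-1},T]:\ E\{R(\tau_j,t)\mid\mathcal F_t\}\ge h\text{ for all }j<k\big\},
$$
with $\min\emptyset=\infty$. Let $\nu_k=P(\tau_k\le T)$, let $K$ be the largest $k\le1/h$ with $\nu_k\ge\mu/2$, and put $\Sigma=\sum_{k=0}^K\nu_k$. Note that $K+1\le2/h\le1/(2\zeta)$.

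Let $\xi''$ be a third independent sample. Let $\Pi_t$ be the maximum over $i$ of the distance between $x^t$ and $x^t$ with its $i$th coordinate replaced by $\xi_i''$. For any stopping time $\tau\le T$, the sample $x^\tau$ is i.i.d. and independent of $\xi''$, because the choice between $\xi_i$ and $\xi_i'$ is $\mathcal F_{i-1}$-measurable. Hence $E\Pi_\tau=\pi_\varrho$.

*Step 1: there are many stopping times.* We show that
$$
\Sigma\ge\mu y/(4h).\tag{5}
$$
This is immediate if $K=\lfloor1/h\rfloor$. Otherwise $\nu_{K+1}<\mu/2$, and so
$$
E\{R(0,T);\tau_{K+1}=\infty\}=E(d_T;\tau_{K+1}=\infty)\ge\mu y/2 .
$$
By construction, for every $t\le T$ there is a least index $j(t)$ with $\tau_{j(t)}\le t$ and $E\{R(\tau_{j(t)},t)\mid\mathcal F_t\}<h$. It is $\mathcal F_t$-measurable. Join each finite $\tau_k$, $k\ge1$, to the earlier time $\tau_{j(\tau_k-1)}$. This forms a tree rooted at $0$.

For $u<t$, replacing the $t$th coordinate of both $x^u$ and $x^t$ by $\xi_t''$ shows that
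$$
E\{R(u,t)\mid\mathcal F_t\}\le E\{R(u,t-1)\mid\mathcal F_{t-1}\}+E(\Pi_u+\Pi_t\mid\mathcal F_t).
$$
For an edge with $k\le K$, the sum $\Pi_u+\Pi_t$ is at most $\sum_{j\le K}\Pi_{\tau_j\wedge T}$. So the $k$th edge has expected length at most $h\nu_k+(K+1)\pi_\varrho$.

On $\{\tau_{K+1}=\infty\}$, the distance $R(0,T)$ is at most $R(\tau_{j(T)},T)$ plus the total length of the edges. Therefore
$$
\mu y/2\le h\Sigma+K(K+1)\pi_\varrho\le2h\Sigma,
$$
which is (5).

*Step 2: they stay separated.* The function $\bar R(u,t)=E\{R(u,t)\mid\mathcal F_{2T}\}$ is a pseudo-metric on $\{0,\ldots,2T\}$. Fix $j<k\le K$ and condition on $\mathcal F_{\tau_k}$, on the event $\tau_k=t\le T$. Then $g=R(\tau_j,t)$ is a symmetric function of $\xi_{t+1},\ldots,\xi_M$ with mean at least $h$. The function
$$
\phi=\min\{1,\ (3-\bar R(\tau_j,t)/\ell)_+\}
$$
depends on the first $2T-t\le\gamma(M-t)$ of these observations. Conditionally, $E(\phi g)\le3\ell E\phi$, and $\pi(\phi)$ is at most $E(\Pi_{\tau_j}+\Pi_{\tau_k}\mid\mathcal F_{\tau_k})/\ell$.

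Apply Lemma 1 with $a=b=1+\varepsilon$, take expectations, and use Jensen's inequality. For $\beta=E(\phi;\tau_k\le T)$, this gives
$$
(\beta h)^{1+\varepsilon}\le3\ell\beta+C\zeta^4 .
$$
If $\beta>\zeta^3$, the left side is at least $\beta\ell\zeta^{-\varepsilon}$ and the right side is at most $C\beta\ell$. This is impossible for small $\zeta$. So $\beta\le\zeta^3$. Let $\mathcal B$ be the event that two of the finite times among $\tau_0,\ldots,\tau_K$ are within $\bar R$-distance $2\ell$. Then $P(\mathcal B)\le(K+1)^2\zeta^3$.

*Step 3: each is revisited.* Fix $k\le K$ and $1\le t\le T$, and put $\tau=\tau_k\wedge T$. The block $W=(\xi_i,\xi_i')_{\tau<i\le\tau+t}$ is independent of $\mathcal F_\tau$ and is distributed like the first $t$ pairs. Deleting it leaves an i.i.d. sequence of pairs, independent of $W$, for which $\tau$ is still a stopping time. So the $M-t$ coordinates shared by $x^\tau$ and $x^{\tau+t}$ are i.i.d. and independent of $W$.

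By symmetry, $E\{\bar R(\tau,\tau+t)\mid W\}=d_t(W)$, the function $d_t$ evaluated at $W$. When $d_t(W)\le\zeta$, Markov's inequality bounds the conditional probability of $\bar R(\tau,\tau+t)>\ell$ by $\mu/4\le\nu_k/2$. Since $\{\tau_k\le T\}$ is independent of $W$,
$$
P\{\tau_k\le T,\ \bar R(\tau_k,\tau_k+t)\le\ell\}\ge\tfrac12\nu_kP(d_t\le\zeta).\tag{6}
$$

*Step 4: counting.* Outside $\mathcal B$, each time in $\{1,\ldots,2T\}$ is within distance $\ell$ of at most one $\tau_k$ with $k\le K$. So at most $2T$ of the events in (6) occur. On $\mathcal B$, at most $(K+1)T$ occur. Summing (6) over $k$ and $t$ gives
$$
\frac\Sigma2\sum_{t=1}^TP(d_t\le\zeta)\le2T+T(K+1)^3\zeta^3\le3T .
$$
Together with (5), this proves the lemma. ∎

**Proof of Theorem 3:** Put $\eta=\alpha+\pi(f)^{1/6}$ and $c=P(D\le\eta)$. We may assume that $\eta\le v^q$, that $c\ge\eta$, and that $\eta$ is smaller than any given constant, since the bound is otherwise trivial. Replacing observations one at a time gives $v\le m\pi(f)$. Thus
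$$
\pi(f)\le\eta^6,\qquad 1/m\le\eta^5 .
$$

Choose $\varepsilon\in(0,1/8)$ so small that $a=(1-8\varepsilon)q$ and $\vartheta=\theta/(1-8\varepsilon)$ satisfy
$$
a>2,\qquad \vartheta<1,\qquad \frac{1-1/a}{1+\vartheta}>\frac1{2-2\varepsilon}.\tag{7}
$$
This is possible because $q>2/(1-\theta)$. Put
$$
\gamma=\varepsilon^2/2,\quad N=\lfloor\varepsilon m\rfloor,\quad M=\lfloor\gamma N\rfloor,\quad T=\lfloor\gamma M/2\rfloor,\quad\zeta=\eta^{1-3\varepsilon}.
$$
Then $T\ge m/C$.

Write unions of samples by juxtaposition. Let $r$ be a sample of size $2m-2N$, independent of $\xi$ and $\xi'$. Define a pseudo-metric on $\mathcal Z^M$ by
$$
\varrho_r(x,x')=\operatorname*{ave}_{e\subset r,\ |e|=m-M}\rho\big(f(xe),f(x'e)\big).
$$
Let $d_t=E\{\varrho_r(x^0,x^t)\mid r,\mathcal F_t\}$, so that Lemma 2 applies conditionally on $r$.

*Step 1: false stability makes returns likely.* We show that
$$
P(d_t\le\zeta)\ge c/8\qquad(1\le t\le T).\tag{8}
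$$
Take independent samples $w,w',u$ of size $t$ and $z$ of size $2m-2t$. Put $I(z,u,w)=1\{D(zuw)\le\eta\}$, and let $\bar I(z,u)$ be its mean over $w$. Averaging over subsamples $e\subset z$ of size $m-t$, define
$$
\Delta=\operatorname*{ave}_e\rho\big(f(we),f(w'e)\big),\qquad D_w=\operatorname*{ave}_e\rho\big(f(we),f(u(z\setminus e))\big).
$$
The triangle inequality gives $\Delta\le D_w+D_{w'}$. Since $I$ is symmetric in all $2m$ observations,
$$
E\{I(z,u,w)D_w\}=E(D;D\le\eta)\le\eta c .
$$
Consider the weight
$$
J=\frac{I(z,u,w)\,I(z,u,w')}{\bar I(z,u)}\,1\{\bar I(z,u)\ge\bar I(z,w)>0\}.
$$
It has three properties.

- Integrating out $w'$ and exchanging $u$ with $w$ gives $EJ\ge c/2$.
- Dropping the last indicator and integrating out $w'$ or $w$ gives $E(J\Delta)\le2\eta c$.
- Since $J\le I(z,u,w)/\bar I(z,w)$ wherever $J>0$, integrating out $u$ gives $E(J\mid z,w,w')\le1$.

As $\Delta$ does not depend on $u$, it follows that
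$$
c_1:=P(\Delta\le8\eta)\ge E(J;\Delta\le8\eta)\ge c/4 .
$$

Now take $w=(\xi_1,\ldots,\xi_t)$ and $w'=(\xi_1',\ldots,\xi_t')$. Let $z$ consist of $r$, then $\xi_{t+1},\ldots,\xi_M$, then further independent observations. Put $g=1\{\Delta\le8\eta\}$ and $\phi=\varrho_r(x^0,x^t)$. The variable $\phi$ averages some of the terms of $\Delta$, and $g$ is symmetric in $z$. Hence $E(\phi g)=E(\Delta g)\le8\eta c_1$.

Given $(r,w,w')$, the function $g$ depends on $2N-2t\ge N$ observations, and $\phi$ on the first $M-t\le\gamma N$ of them. The conditional mean of $\phi$ is $d_t$, and its conditional pivotality has mean at most $2\pi(f)$. Let $\bar g=E(g\mid r,w,w')$. Lemma 1 with both exponents equal to $1+\varepsilon$, followed by Jensen's inequality, yields
$$
\{E(d_t\bar g)\}^{1+\varepsilon}\le8\eta c_1+C\eta^5\le9\eta c_1 .
$$
Since $9\eta c_1\ge\eta^2$, we get $E(d_t\bar g)\le9\eta^{1-2\varepsilon}c_1\le\zeta c_1/2$. Therefore
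$$
c_1=E\bar g\le P(d_t\le\zeta)+E(d_t\bar g)/\zeta\le P(d_t\le\zeta)+c_1/2,
$$
which proves (8).

*Step 2: for most $r$, the output moves far.* Let $\bar d=E(d_T\mid\mathcal F_T)$. Its mean is the expected change in $f$ when $T$ observations are redrawn. After $\lceil m/T\rceil$ such moves all observations can be redrawn, so $E\bar d\ge v/C$.

Put $\delta=\sup_{x>0} xP(\bar d\ge x)^{2/a}$. Since $a>2$,
$$
E\bar d\le\int_0^\infty\min\{1,(\delta/x)^{a/2}\}\,dx\le C\delta .
$$
Hence there is $x_0\in(0,1]$ such that the event $G=\{\bar d\ge x_0\}$ has a probability $\mu$ with
$$
\mu^2x_0^a\ge v^a/C\ge\eta/C.\tag{9}
$$

Given $\mathcal F_T$, the variable $d_T$ is a U-statistic in $r$ with mean $\bar d$. Its kernel $\phi$ has order $m-M\le(2m-2N)/(2-2\varepsilon)$, and the conditional pivotality of $\phi$ has mean at most $2\pi(f)$. For $u>0$ and $g=1\{d_T\le u\}$, symmetry gives $E(\phi g\mid\mathcal F_T)\le uE(g\mid\mathcal F_T)$.

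By (7), Lemma 1 applies with exponents $a$ and $1+1/\vartheta$. Averaging over $G$ and using Jensen's inequality, we find that $\beta(u)=P(d_T\le u\mid G)$ satisfies
$$
x_0^a\beta(u)^{1+1/\vartheta}\le u\beta(u)+C\{\pi(f)/\mu+1/m\}\le u\beta(u)+C\eta^5 .
$$
With (9), this gives $\beta(u)\le C(u/x_0^a)^\vartheta+C\eta^\vartheta$.

Let $y(r)$ be the least median of $d_T$ given $r$ and $G$. Because $r$ is independent of $G$,
$$
P\{d_T\ge y(r)\mid r\}\ge\mu/2,\qquad P\{y(r)\le u\}\le2\beta(u).\tag{10}
$$

*Step 3: conclusion.* We have $E\pi_{\varrho_r}\le\eta^6$. So, outside an event of probability at most $\eta$,
$$
\pi_{\varrho_r}+1/M\le C\eta^5\le\zeta^5 .
$$
Put $\Gamma=384\,\eta^{1-8\varepsilon}/\mu^2$. Apply Lemma 2 conditionally on $r$, and combine it with (8), (10) and (9):
$$
\frac c8\le\eta+E\min\Big\{1,\frac\Gamma{y(r)}\Big\}\le\eta+2\int_0^1\beta(\Gamma/u)\,du\le C\Big(\frac{\eta^{1-8\varepsilon}}{v^a}\Big)^\vartheta=C\Big(\frac\eta{v^q}\Big)^\theta .
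$$
The integral converges because $\vartheta<1$. ∎

**Proof of Theorem 1:** We first compare kappa with a metric, a variant of the distance of Marczewski and Steinhaus (1958). Let $d_{12}=|\mathcal A_1\triangle\mathcal A_2|/p$ and $h_j=\min(a_j,1-a_j)$. Define
$$
\rho(\mathcal A_1,\mathcal A_2)=\frac{d_{12}}{d_{12}+h_1+h_2},
$$
with $\rho=0$ for equal sets. Since $h_2\le h_1+d_{12}$ and $h_2\le h_3+d_{23}$, three distinct sets satisfy
$$
\rho(\mathcal A_1,\mathcal A_3)\le\frac{d_{12}+d_{23}}{d_{12}+d_{23}+h_1+h_3}\le\rho(\mathcal A_1,\mathcal A_2)+\rho(\mathcal A_2,\mathcal A_3).
$$
So $\rho$ is a metric.

Let $e=a_1(1-a_2)+a_2(1-a_1)$. If $a_1,a_2\le1/2$, then $\max(a_1,a_2)\le e\le a_1+a_2$ and $d_{12}\le a_1+a_2$. If $a_1\le1/2\le a_2$, then $1/2\le e\le1\le d_{12}+h_1+h_2\le2$. The other cases follow by symmetry and complementation. Thus $e\le d_{12}+h_1+h_2\le4e$ always, and
$$
\rho\le1-\kappa\le4\rho
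$$
except for two equal trivial sets, where only the first inequality holds.

Let $U=1-E(\hat s\mid Z^n)$. We claim that
$$
P(U\le\eta)\le C\{\eta/(1-s)^q\}^\theta\qquad\text{for all }\eta>0\text{ with }\eta\ge\pi^{1/6}.\tag{11}
$$
Suppose first that $n=2m$, and take $f=\Psi(\cdot;\lambda)$ with the metric $\rho$. Then $\pi(f)\le\pi$ and $U\ge D$. Let $\phi$ indicate that the active set is trivial, and put $\mu=E\phi$. We have $1-s\le4v+2\mu$. Also $v\ge\mu(1-\mu)$, because $\rho\ge1/2$ between a trivial and a nontrivial set.

If $\mu\le1/2$, then $1-s\le8v$, and (11) follows from Theorem 3.

If $\mu>1/2$, let $U_\phi\le U$ be the average of $\phi$ over all half-samples. Since $1-s\le2$, it suffices to show that $\beta=P(U_\phi\le\eta)\le C\eta^\theta$ for $\eta\le1/2$. When $v\le\eta$, Markov's inequality gives $\beta\le2(1-\mu)\le4\eta$. When $v>\eta$, we have $1/m\le\pi/v\le\eta^5$ and $\pi(\phi)\le\pi$. Lemma 1 with $\gamma=1/2$ and $g=1\{U_\phi\le\eta\}$ then gives
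$$
2^{-q}\beta^{1+1/\theta}\le\eta\beta+C\eta^5,
$$
which suffices.

For odd $n$, let $U'$ be the same statistic computed from the first $2m$ observations. Then $U$ is the conditional mean of $U'$ given the unordered sample. So $P(U\le\eta)\le2P(U'\le2\eta)$, and (11) holds again.

Finally, put $\eta=\alpha+B^{-1}+\pi^{1/6}$. Given $Z^n$, the variable $1-\hat s$ has mean $U$ and variance at most $2U/B\le2U\eta$. Chebyshev's inequality gives $P(1-\hat s\le\eta\mid Z^n)\le\min(1,8\eta/U)$. Therefore
$$
P(\hat s\ge1-\alpha)\le\int_0^1P(U\le8\eta/u)\,du,
$$
and (1) follows from (11). ∎

**Proof of Theorem 2:** Let $p=3$, $n=2m$, and let the $Z_i$ be standard normal, with distribution function $\Phi$. Select $\{1,2\}$ if $m^{-1/2}\sum_{i\le m}Z_i>t$, and $\{1\}$ otherwise. The two sets have $1-\kappa=3/5$, so $1-s=\frac65\Phi(t)\Phi(-t)$. Also $\pi\to0$ as $m\to\infty$.

For each split, the two statistics are $(V\pm W)/\sqrt2$, where $V=n^{-1/2}\sum_{i\le n}Z_i$ and $W$ is an independent standard normal. Hence, for $u>0$,
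$$
E(1-\hat s\mid V\le-u)\le\tfrac65\Phi(-u-\sqrt2t).
$$
With $\alpha=3\Phi(-u-\sqrt2t)$, Markov's inequality gives $P(\hat s\ge1-\alpha)\ge\Phi(-u)/2$.

Let $m,B\to\infty$ in (1). Then put $u=ct$, take logarithms and let $t\to\infty$. This forces
$$
c^2\ge\theta\{(c+\sqrt2)^2-q\}\qquad\text{for every }c>0 .
$$
For $\theta\ge1$ this fails when $c$ is large. For $\theta<1$, the choice $c=\sqrt2\,\theta/(1-\theta)$ gives $q\ge2/(1-\theta)$. ∎

**Proof of Corollary 1:** By approximation in measure, we may assume that $A$ has null boundary. We may also assume that the right side is positive. Apply Theorem 3 with $q=a$ and $\theta=1/(b-1)$ to $f=1_A(m^{-1/2}\sum_{i\le m}Z_i)$, where the $Z_i$ are standard normal vectors. Here $v=2P(X\in A)P(Y\notin A)$, and $\pi(f)\to0$ as $m\to\infty$.

Choose $\alpha$ so that $C(2\alpha/v^q)^\theta=P(V\in F)/2$, and then $m$ so that $\pi(f)^{1/6}\le\alpha$. Realize $V$ as the normalized sum of all $2m$ observations. Then
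$$
2P(X\in A,\ Y\notin A,\ V\in F)=E(D;V\in F)\ge\alpha P(V\in F)/2,
$$
which is the claim. ∎

**Proof of Corollary 2:** Since $E\{1-\hat s(\lambda_n^*)\}\le4\epsilon_n$, we have $\hat s(\lambda_n^*)\ge1-\alpha_n$ with probability tending to one. On this event, $\hat\lambda\le\lambda_n^*$ and $\hat s(\hat\lambda)\ge1-2\alpha_n$.

Fix $L>1$. The maximum of $\hat s$ over grid points $\lambda\le r_n/L$ is at most the fraction of splits whose first half fails to select the full set at one of these points. By Condition B and Markov's inequality, the limiting probability that this fraction exceeds $1/2$ vanishes as $L\to\infty$.

The interval $[r_n/L,Lr_n]$ contains a bounded number of grid points. By Conditions B and C and Theorem 1, with probability tending to one none of them has $\hat s\ge1-2\alpha_n$. Therefore
$$
\lim_{L\to\infty}\liminf_nP(Lr_n\le\hat\lambda\le\lambda_n^*)=1,
$$
and Condition A completes the proof. ∎
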